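\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Pro}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rtr}{\operatorname{Re\,tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\bj}{\mathbf j}
\allowdisplaybreaks

\begin{document}

\title[The possible values of $\beta$ for Wigner ensembles]{Determinants with real eigenvalues and the possible values of $\beta$ for exchangeable Wigner ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

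\begin{abstract}
The central limit theorem (CLT) for linear spectral statistics of real, complex and quaternion Wigner matrices is a single formula in Dyson's index $\beta$, and this formula makes sense for every $\beta>0$. We ask which values can occur. We first classify the determinants with real eigenvalues on Hermitian matrices of all sizes over an arbitrary set with a conjugation and a zero. We assume invariance under relabelling and the usual dependence on the diagonal, but no algebraic operation. Every such determinant turns out to be built from Hilbert--Schmidt operators over the quaternions and a matching polynomial. We then study infinite exchangeable families of random principal minors whose eigenvalues stay real under diagonal shifts. We assume that they are centered, have independent disjoint blocks and i.i.d.\ moduli with four moments, and admit zero entries. All of them satisfy a CLT. Either the minors come from a real, complex or quaternion matrix and $\beta=1,2,4$, or the eigenvalues are locally equally spaced and $\beta=\infty$.
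\end{abstract}

\maketitle

\section{Introduction}

The three classical Gaussian ensembles, indexed by $\beta=1,2,4$ in Dyson's threefold way \cite{Dy62}, have been generalized in two directions. One keeps the joint density of the eigenvalues and lets $\beta$ be any positive number. This gives the Gaussian $\beta$ ensemble (G$\beta$E), which has a tridiagonal model \cite{DE}. The other keeps the full matrix with independent entries and drops the Gaussian law. This gives the Wigner ensembles over $\R$, $\C$ and the quaternions $\HH$.

Linear spectral statistics suggest that the two directions should meet. Johansson \cite{Jo} proved their CLT for the G$\beta$E. Bai and Yao \cite{BY} proved it for real and complex Wigner matrices. Yin \cite{Yin} treated quaternion matrices and stated the three cases as one theorem on ``Wigner $\beta$ ensembles'', with mean and covariance affine in $2/\beta$. Is there a Wigner ensemble behind this formula for any other $\beta$?

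Frobenius' theorem does not answer the question, because a spectrum need not come from an associative algebra. Hermitian $3\times3$ octonion matrices realize $\beta=8$ \cite{Fo}. Edelman's method of ghosts and shadows \cite{Ed} computes successfully with entries of arbitrary dimension $\beta$, of which only certain real functions are meant to be random variables. There are also real-rooted substitutes for the characteristic polynomial in every size: the matching polynomial \cite{HL}, mixed determinants \cite{BB08,LR} and mixed characteristic polynomials \cite{MSS}. The closest earlier results concern particular constructions. Bakry and Zani \cite{BZ} found that Gaussian matrices over standard Clifford algebras lead back to the classical ensembles. Koehler and Leung \cite{KL} recently studied the $\alpha$-determinant of Wigner matrices, which has real eigenvalues when $-1/\alpha$ is a positive integer \cite{LR}.

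In this paper no construction is fixed in advance. Theorem \ref{th1} lists all determinants with real eigenvalues over an arbitrary set of entries containing a zero. Associativity and the quaternions are conclusions of that theorem. Theorems \ref{th2} and \ref{th3} describe all Wigner ensembles in the sense of Definition \ref{dW}, where only the principal minors are required to exist. They give the CLT for these ensembles and show that $\beta\in\{1,2,4,\infty\}$. Theorem \ref{th4} is a consequence for the G$\beta$E of large finite size.

Theorem \ref{th1} is a noncommutative relative of the P\'olya--Schur theorem, and we use the theory of stable polynomials \cite{BB09,COSW}. The graph argument in Lemma \ref{lcyc} is familiar from proofs of Brooks' theorem \cite{Lo}, and Lemma \ref{lspec} adapts the linearization trick of free probability. The CLT is derived from the coefficients of the characteristic polynomial, as in \cite{BCG}, by orthogonal decompositions in the style of \cite{Ja}. Matchings play a related role in \cite{KL}.

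\section{Some Definitions And Main Results}

We write $[n]=\{1,\dots,n\}$, $y^S=\prod_{j\in S}y_j$ and $\C^+=\{\operatorname{Im}z>0\}$. For operators on a quaternionic Hilbert space, $\|\cdot\|_2$ is the Hilbert--Schmidt norm and $\Rtr$ is the real part of the trace. The latter is independent of the orthonormal basis and cyclically invariant.

\begin{definition}
Let $V$ be finite, and let $D=(D_S)_{S\subset V}$ be real numbers with $D_\emptyset=1$. Put
\[
P_D\big((z_j)_{j\in V}\big)=\sum_{S\subset V}(-1)^{|S|}D_S\,z^{V\setminus S}.
\]
We call $D$ a \emph{Hermitian system} if $z\mapsto P_D((z-a_j)_j)$ has only real zeros for every $a\in\R^V$. Its \emph{eigenvalues} are the zeros for $a=0$. Its \emph{cumulants} $\kappa_S$ are defined by
\begin{equation}\label{cum}
(-1)^{|S|}D_S=\sum_{\mathcal P\text{ partition of }S}\ \prod_{B\in\mathcal P}(-\kappa_B).
\end{equation}
We call $x_{jj}=\kappa_{\{j\}}$ the \emph{diagonal entries} and $w_{jk}=\kappa_{\{j,k\}}$ the \emph{squared moduli}.
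\end{definition}

The principal minors of a Hermitian matrix form such a system, with $w_{jk}=|x_{jk}|^2$. Changing the $x_{jj}$ while keeping the other cumulants only translates the variables of $P_D$. So it preserves the Hermitian property.

\begin{definition}
An \emph{operator matrix} consists of real numbers $x_{jj}$ and, for $j\ne k$, numbers $w_{jk}=w_{kj}$ and operators $\pi_{jk}=\pi_{kj}^*$ on a quaternionic Hilbert space $K$, such that $\|\pi_{jk}\|_2^2\le w_{jk}$. Its \emph{minors} are given by \eqref{cum} with $\kappa_{\{j\}}=x_{jj}$, $\kappa_{\{j,k\}}=w_{jk}$ and
\begin{equation}\label{opm}
\kappa_S=\sum_{(j_1\cdots j_l)}\Rtr\big(\pi_{j_1j_2}\pi_{j_2j_3}\cdots\pi_{j_lj_1}\big),\qquad l=|S|\ge3.
\end{equation}
The sum runs over the $(l-1)!$ cyclic orders of $S$.
\end{definition}

For $K=\HH$ and $w_{jk}=|\pi_{jk}|^2$, this is Dyson's formula \cite{Dy70} for the Moore determinant of a quaternion Hermitian matrix, whose eigenvalues are real. For $\pi_{jk}=0$, $P_D$ is a weighted matching polynomial.

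Let $\Omega$ be any set with an involution $x\mapsto\bar x$ and a distinguished element $0=\bar0$. A \emph{Hermitian matrix over $\Omega$} has real diagonal entries and off-diagonal entries $x_{jk}=\bar x_{kj}\in\Omega$. Its principal submatrices are denoted by $X_S$.

\begin{definition}\label{dD}
A \emph{determinant on $\Omega$} is a real function $\det$ on the Hermitian matrices over $\Omega$ of all sizes, equal to $1$ on the empty matrix, with the following properties.
\begin{itemize}
\item[(i)] It is invariant under simultaneous permutations of rows and columns.
\item[(ii)] It is affine in each $x_{jj}$, with slope the determinant of the matrix with row and column $j$ removed.
\item[(iii)] It vanishes on the zero matrices of sizes $1$ and $2$.
\item[(iv)] For every $X$, the polynomial $\det(X-zI)$ has only real zeros.
\end{itemize}
\end{definition}

\begin{thm}\label{th1}
A function $\det$ is a determinant on $\Omega$ if and only if there are a quaternionic Hilbert space $K$, a map $\pi$ from $\Omega$ to the Hilbert--Schmidt operators on $K$, and a real function $w$ on $\Omega$, with
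\[
\pi(\bar x)=\pi(x)^*,\qquad w(\bar x)=w(x)\ge\|\pi(x)\|_2^2,\qquad w(0)=0,
\]
such that for every $X$ the numbers $\det X_S$ are the minors of the operator matrix $\big(x_{jj},w(x_{jk}),\pi(x_{jk})\big)$.
\end{thm}

\begin{remark}
For example, the determinant of $3\times3$ octonion matrices does not extend to all sizes. An extension would have $w(x)=|x|^2$ and $\Rtr\pi(x)\pi(y)\pi(z)=\operatorname{Re}((xy)z)$. For $z=\overline{xy}$ this is an equality case of the Cauchy--Schwarz inequality, so $\pi(x)\pi(y)=\pi(xy)$. Then $\|\pi(x)-\pi(y)\|_2=|x-y|$, and the octonions would be associative.
\end{remark}

\begin{definition}\label{dW}
A \emph{Wigner ensemble} is a family of real random variables $D_S$, indexed by the finite sets $S\subset\mathbb N$, which is almost surely a Hermitian system on each finite set and satisfies the conditions below. We denote by $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of the system on $[n]$.
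\begin{itemize}
\item[(a)] The law is invariant under finite permutations of $\mathbb N$. Subsystems on disjoint sets are independent.
\item[(b)] The $w_{jk}$, $j<k$, are i.i.d.\ with $\E w_{12}=1$ and $\E w_{12}^2=M<\infty$. Also $\E x_{11}=0$ and $\E x_{11}^2=\sigma^2<\infty$.
\item[(c)] (Centering.) $n^{-4}\sum_j\lambda_j^4\to0$ in probability.
\item[(d)] (Zero entries are admitted.) Either $\Pro(w_{12}<\varepsilon)>0$ for all $\varepsilon>0$, or $D_S=\det X_S$ for a determinant on some set $\Omega$ and a random infinite Hermitian matrix $X$ over $\Omega$.
\end{itemize}
\end{definition}

This covers the real, complex and quaternion Wigner matrices with an i.i.d.\ diagonal, i.i.d.\ off-diagonal entries whose law is invariant under conjugation, and the moments in (b). For these, (c) says that $\E x_{12}=0$; see Section \ref{scen}.

\begin{thm}\label{th2}
Every Wigner ensemble has the law of the minors of an operator matrix on $K=\ell^2(\HH)$ of the form
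\[
x_{jj}=x(\xi_j),\qquad w_{jk}=w(\xi_j,\xi_k,\xi_{jk}),\qquad \pi_{jk}=\pi(\xi_j,\xi_k,\xi_{jk}).
\]
Here $\xi_j$ and $\xi_{jk}=\xi_{kj}$ are independent and uniform on $[0,1]$, the maps $x,w,\pi$ are measurable, and for almost all $s,t$,
\begin{equation}\label{cent}
\int_0^1w(s,t,u)\,du=1,\qquad\int_0^1\pi(s,t,u)\,du=0.
\end{equation}
\end{thm}

Let $F$ be the semicircular law, with density $F'(x)=\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. For $f$ analytic near $[-2,2]$, and extended arbitrarily elsewhere, put
\[
G_n(f)=\sum_{j=1}^nf(\lambda_j/\sqrt n)-n\int f\,dF,\qquad
\psi_l(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(2\cos\varphi)e^{il\varphi}\,d\varphi .
\]
Set $\gamma_1=\sigma^2$, $\gamma_2=M-1$, and $\gamma_l=\E\kappa_{[l]}^2/(l-1)!$ for $l\ge3$.

\begin{thm}\label{th3}
For every Wigner ensemble, the finite-dimensional distributions of $G_n$ converge to those of a Gaussian process $G$ with
\[
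\E G(f)=\sum_{l\ge1}(\gamma_l-1)\psi_{2l}(f),\qquad
{\rm Cov}\big(G(f),G(g)\big)=\sum_{l\ge1}l\gamma_l\psi_l(f)\psi_l(g).
\]
Moreover, exactly one of the following holds.
\begin{itemize}
\item[(I)] For some $\beta\in\{1,2,4\}$ we have $L^{-1}\sum_{l\le L}\gamma_l\to2/\beta$. The $D_S$ have the law of the principal minors of a random Hermitian matrix over $\R$, $\C$ or $\HH$, respectively.
\item[(II)] For some $\theta<1$ we have $\gamma_l\le2\theta^{\lfloor l/3\rfloor}$ for all $l\ge3$, and the eigenvalues are locally equally spaced. That is, fix $b\in(-2,2)$ and $k\in\mathbb Z$, and let $j$ be the first index with $\lambda_j\ge b\sqrt n$. Then
\[
\sqrt n\,F'(b)\,(\lambda_{j+k+1}-\lambda_{j+k})\to1\quad\text{in probability}.
\]
\end{itemize}
In particular, if $0<\beta<\infty$ and $\gamma_l=2/\beta$ for all large $l$, then $\beta\in\{1,2,4\}$.
\end{thm}

\begin{remark}
When $\gamma_l=2/\beta$ for $l\ge3$, we recover the mean and the integral form of the covariance in \cite{Yin}. In the series form printed there, the coefficient of $\psi_2(f)\psi_2(g)$ should read $2(M-1)$, as $f=g=x^2$ shows. The matching polynomial realizes $\beta=\infty$. We make no claim about local statistics in case (I).
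\end{remark}

The G$\beta$E of size $m$ has density proportional to $\prod_{j<k}|\lambda_j-\lambda_k|^\beta\exp(-\beta\sum_j\lambda_j^2/4)$. The last theorem does not assume condition (a), and it allows the model to depend on $n$.

\begin{thm}\label{th4}
Let $\beta>0$, $\beta\notin\{1,2,4\}$. For all large $n$, there is no random Hermitian system on $[n]$ such that the $\beta w_{jk}$ are independent $\chi^2_\beta$ variables and the eigenvalues of every subsystem follow the G$\beta$E of the corresponding size.
\end{thm}

\section{Proof of Theorem \ref{th1}}

A real polynomial is called \emph{stable} if it has no zero with all variables in $\C^+$. By Lemma \ref{a1}, a system $D$ is Hermitian exactly when
\[
R_D(y)=\sum_S(-1)^{|S|}D_Sy^S
\]
is stable. Note that $\kappa_S$ is the coefficient of $y^S$ in $-\log R_D$. By (ii), changing the diagonal of $X$ translates the variables of $P_D$, so it does not affect $\kappa_S$ for $|S|\ge2$. We may therefore take all diagonals to be zero in this section.

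\subsection{Sufficiency}
Properties (i)--(iii) are clear. It remains to see that the minors of an operator matrix form a Hermitian system. By compressing the $\pi_{jk}$ and taking a limit, we may assume $K=\HH^d$.

The block matrix $(\pi_{jk})$, with zero diagonal blocks, is a quaternion Hermitian matrix indexed by $V\times[d]$. So the polynomial $R$ of its Moore minors is stable. Substitute $y_{(j,s)}=y_j$ and multiply by the stable polynomial
\[
\prod_{j<k}\big(1-(w_{jk}-\|\pi_{jk}\|_2^2)y_jy_k\big).
\]
The multi-affine part of the product keeps the families of cycles that use each $j$ at most once. Summing over the second coordinates gives the traces in \eqref{opm}, and the weight $w_{jk}$ for a pair. Hence this multi-affine part is $R_D$, which is stable by Lemma \ref{a2}(3).

\subsection{Entire functions attached to a matrix}
Let $\det$ be a determinant on $\Omega$. For $X$ indexed by $V$, write $\kappa(X)=\kappa_V$. Let $w(x)$ be $\kappa$ of the $2\times2$ matrix with entry $x$. Then $w(\bar x)=w(x)\ge0$ and $w(0)=0$.

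The \emph{graph of $X$} has edge set $\cE(X)=\{jk:x_{jk}\ne0\}$, and $N(v)$ is the set of neighbours of $v$. For $\cE\subset\cE(X)$, let $X|\cE$ be $X$ with all entries outside $\cE$ replaced by $0$. M\"obius inversion defines a function $c$, invariant under relabelling, with
\[
\kappa(X)=\sum_{\cE\subset\cE(X)}c(X|\cE).
\]

For $\bj\in V^l$, let $X^{\bj}$ be the $l\times l$ matrix with entries $x_{j_aj_b}$, where an off-diagonal entry with $j_a=j_b$ is $0\in\Omega$. Repeat every index of $X$ in this way $L$ times, and give each copy of $j$ the variable $y_j/L$. The resulting polynomial $R$ is stable and begins with $1-\sum_{j<k}w(x_{jk})y_jy_k$. Each of its coefficients converges as $L\to\infty$. By Lemma \ref{a3}, it converges locally uniformly to the entire function
\[
\Phi_X(y)=\sum_{l\ge0}\frac{(-1)^l}{l!}\sum_{\bj\in V^l}\det(X^{\bj})\,y_{j_1}\cdots y_{j_l},
\]
and
\begin{equation}\label{growth}
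\log|\Phi_X(y)|\le C_X\|y\|_\infty^2 .
\end{equation}
Lemma \ref{a2}(1) passes to the limit and gives
\begin{equation}\label{ray}
-\partial_j\partial_k\log|\Phi_X(y)|\ge0\qquad\text{for real $y$ with }\Phi_X(y)\ne0 .
\end{equation}
By \eqref{cum} and the exponential formula,
\begin{equation}\label{logphi}
-\log\Phi_X(y)=\sum_{l\ge2}\frac1{l!}\sum_{\bj\in V^l}\ \sum_{\cE\subset\cE(X^{\bj})}c(X^{\bj}|\cE)\,y_{j_1}\cdots y_{j_l}.
\end{equation}

The next lemma lets us discard most terms of this series. Given $U\subset V$, call $(\bj,\cE)$ \emph{$U$-full} if, whenever $j_a\in U$ and $v\in N(j_a)$, there is an edge $ab\in\cE$ with $j_b=v$. Define the power series $\Phi_{X,U}$ by keeping only the $U$-full terms in \eqref{logphi}.

\begin{lemma}\label{lsel}
There is a matrix $X'$ with $\Phi_{X,U}(y)=\Phi_{X'}(y')$. Here each $y_v$ with $v\notin U$ is exactly one coordinate of $y'$, and every other coordinate is $\pm y_u$ for some $u\in U$. In particular, $\Phi_{X,U}$ is entire, satisfies \eqref{growth}, and satisfies \eqref{ray} for $j,k\notin U$.
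\end{lemma}

\begin{proof}
The indices of $X'$ are the pairs $(v,A)$, where $A$ is any subset of $N(v)$ if $v\in U$, and $A=N(v)$ otherwise. The entry between $(u,A)$ and $(v,B)$ is $x_{uv}$ if $v\in A$ and $u\in B$, and $0$ otherwise. Put $y'_{(v,A)}=(-1)^{|N(v)\setminus A|}y_v$.

In \eqref{logphi} for $X'$, the term $c(X^{\bj}|\cE)$ occurs once for each choice of sets $A_a\supset B_a:=\{j_b:ab\in\cE\}$. If $j_a\in U$, the sum of the signs over $A_a$ is $1$ when $B_a=N(j_a)$, and $0$ otherwise.
\end{proof}

\subsection{Only cycles contribute}

\begin{lemma}\label{lcyc}
If $|V|\ge3$ and $c(X)\ne0$, then the graph $\Gamma$ of $X$ is a cycle through all of $V$.
\end{lemma}

\begin{proof}
If $\Gamma$ is disconnected, Lemma \ref{a2}(2) gives $\kappa(X|\cE)=0$ for all $\cE$, and then $c(X)=0$. So $\Gamma$ is connected.

We claim that removing any two nonadjacent vertices disconnects $\Gamma$. Suppose that $1,2$ are nonadjacent and that $U=V\setminus\{1,2\}$ spans a connected graph. Consider the $U$-full terms in which $1$ and $2$ each occur exactly once. The term with no other index vanishes, since $w(0)=0$. If one index from $U$ occurs, then all of them occur, by connectivity. If each occurs exactly once, then $\cE$ contains every edge, since every edge meets $U$. Hence
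\[
-\partial_1\partial_2\log\Phi_{X,U}\big|_{y_1=y_2=0}=y^U\big(c(X)+O(\|y\|_\infty)\big).
\]
By \eqref{ray}, this is nonnegative for small real $y$ of arbitrary signs. Thus $c(X)=0$, a contradiction, and the claim follows.

By the claim, any two leaves of a spanning tree are adjacent in $\Gamma$. In a depth-first search tree, two distinct vertices without children are never adjacent in $\Gamma$. So that tree is a path, and its ends are adjacent. Thus $\Gamma$ has a Hamiltonian cycle $v_1\dots v_l$.

Suppose this cycle has a chord. Removing the ends of a diagonal that crosses the chord leaves two arcs joined by the chord. By the claim, that diagonal is also an edge. Every diagonal $v_iv_j$ crosses $v_{i-1}v_{i+1}$, and $v_{i-1}v_{i+1}$ crosses $v_iv_{i+2}$. Hence all diagonals are edges.

It remains to exclude complete graphs with $l\ge4$ vertices. Take $U=V$. In a $V$-full term all degrees are at least $3$. By what we have proved, such a term vanishes unless its graph is complete, and then $\bj$ lists each index exactly once. Therefore $\Phi_{X,V}(y)=\exp(-c(X)y^V)$. This contradicts \eqref{growth} unless $c(X)=0$.
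\end{proof}

Let $\cA$ be the real algebra spanned by the words of length at least $3$ in the letters $\Omega\setminus\{0\}$, with involution $(x_1\cdots x_l)^*=\bar x_l\cdots\bar x_1$. Let $\tau(x_1\cdots x_l)$ be half the value of $c$ on the $l$-cycle with successive entries $x_1,\dots,x_l$, and extend $\tau$ linearly. By (i), $\tau$ is invariant under rotations of words and under the involution. Lemma \ref{lcyc} says that for $l=|V|\ge3$,
\begin{equation}\label{leib}
\kappa(X)=\sum_{(j_1\cdots j_l)}\tau(x_{j_1j_2}\cdots x_{j_lj_1}),
\end{equation}
where words containing $0$ count as zero. Consequently
\begin{equation}\label{walk}
-\log\Phi_X(y)=\sum_{j<k}w(x_{jk})y_jy_k+\sum_{l\ge3}\frac1l\sum_{\bj\in V^l}\tau(x_{j_1j_2}\cdots x_{j_lj_1})\,y_{j_1}\cdots y_{j_l}.
\end{equation}

\subsection{Integer multiplicities}

\begin{lemma}\label{lspec}
Let $p=p^*$ be an $r\times r$ matrix over $\cA$. There are real numbers $\alpha_j$ with $\sum_j|\alpha_j|<\infty$ such that $\tau(\tr p^m)=\sum_j\alpha_j^m$ for all $m\ge1$.
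\end{lemma}

\begin{proof}
Write $p=\sum_it_i(e_{a_ib_i}u_i+e_{b_ia_i}u_i^*)$, with real $t_i$, matrix units $e_{ab}$ and words $u_i$. Build $X$ as follows. Take $r$ vertices, called hubs. For each $i$, add a path from hub $a_i$ to hub $b_i$ with new interior vertices, and label it by the letters of $u_i$. Each path has at least two interior vertices. Let $U$ be the set of all interior vertices.

No quadratic term of \eqref{walk} is $U$-full. A closed walk is $U$-full exactly when it never turns back at an interior vertex, that is, when it is a concatenation of whole paths. Give the hubs the value $s$, the first interior vertex of path $i$ the value $t_i$, and all other vertices the value $1$. Rooting the closed walks at hubs, we find that $\Phi_{X,U}$ becomes an entire function with Taylor series
\[
f(s)=\exp\Big(-\sum_{m\ge1}\frac{s^m}m\,\tau(\tr p^m)\Big).
\]
By Lemma \ref{lsel}, $f$ is a locally uniform limit of polynomials with only real zeros. So its zeros are real.

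The value of $\Phi_{X,U}$ is unchanged if the hub variables are divided by $\eta^2$ and two interior variables on each path are multiplied by $\eta$. Taking $\eta=|s|^{1/3}$ in \eqref{growth} gives $\log|f(s)|\le C(1+|s|)^{2/3}$. By Hadamard's theorem, $f(s)=\prod_j(1-\alpha_js)$ with $\sum_j|\alpha_j|<\infty$.
\end{proof}

\subsection{Construction of $\pi$}
For $a\in\cA$, apply Lemma \ref{lspec} to $\left(\begin{smallmatrix}0&a\\a^*&0\end{smallmatrix}\right)$. The odd power sums vanish, so the $\alpha_j$ are symmetric about $0$, and $\tau((a^*a)^m)=\sum_{\alpha_j>0}\alpha_j^{2m}$. Hence $\langle a,b\rangle=\tau(a^*b)$ is positive semidefinite, and its seminorm satisfies $\|a^*a\|\le\|a\|^2$. It follows that
\[
\|ab\|^2=\langle a^*a,bb^*\rangle\le\|a\|^2\|b\|^2 .
\]
The Hausdorff completion $\cH$ of $\cA$ is therefore a real $H^*$-algebra. Write $\cH=\cH_0\oplus\bigoplus_i\cH_i$, with spaces $K_i$ and constants $m_i>0$ as in Lemma \ref{a4}.

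For a letter $x$ and $h=\bar xx$ we have $\|xa\|^2\le\|a\|\,\|ha\|$ and $\|ha\|^2\le\|h^2\|\,\|a\|^2$. So left multiplication by $x$ is bounded on $\cH$, and its adjoint is left multiplication by $\bar x$. It commutes with right multiplications. Hence it preserves each $\cH_i$, and acts there as left multiplication by a bounded operator $\pi_i(x)$ on $K_i$. Extending $\pi_i$ multiplicatively and linearly, $\pi_i(a)$ is the $\cH_i$-component of $a\in\cA$. Its operator norm is at most $\|a\|$.

For $p=p^*\in\cA$ and $m\ge3$,
\[
\sum_j\alpha_j^m=\langle p,p^{m-1}\rangle=\sum_im_i\Rtr\pi_i(p)^m .
\]
Finite measures with compact support are determined by their moments. Applying this after multiplying by $\alpha^4$, we obtain
\begin{equation}\label{meas}
\sum_j\delta_{\alpha_j}=\sum_im_i\sum_{\alpha\text{ eigenvalue of }\pi_i(p)}\delta_\alpha\qquad\text{on }\R\setminus\{0\}.
\end{equation}
Fix a rank one orthogonal projection $e\in\cH_i$, and choose $p=p^*\in\cA$ with $\|p-e\|<1/2$. In every component, $p-e$ has operator norm less than $1/2$. So the right side of \eqref{meas} gives mass $m_i$ to $(1/2,\infty)$. The left side shows that $m_i$ is an integer.

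Extend the scalars of each $K_i$ to $\HH$, which preserves $\Rtr$. Let $\pi$ be the direct sum of $m_i$ copies of each $\pi_i$, and put $\pi(0)=0$. By \eqref{meas} and the case $m=1$ of Lemma \ref{lspec}, $\pi(p)$ is of trace class and
\begin{equation}\label{trace}
\tau(p)=\Rtr\pi(p)\qquad(p=p^*\in\cA).
\end{equation}

Finally, let $X$ be the $2\times2$ matrix with entry $x$. Let $s_j\ge0$ be the eigenvalues of $\pi(x)\pi(x)^*$, whose square is of trace class. With $u=y_1y_2$, formulas \eqref{walk} and \eqref{trace} give
\[
\Phi_X(y)=e^{-w(x)u}\prod_j(1-s_ju)e^{s_ju}.
\]
For $u<0$, inequality \eqref{ray} reads
\[
w(x)\ge\sum_js_j\big(1-(1-s_ju)^{-2}\big).
\]
Letting $u\to-\infty$ yields $\|\pi(x)\|_2^2\le w(x)$. Hence $\pi(a)$ is of trace class for every word $a\in\cA$. Applying \eqref{trace} to $a+a^*$ gives $\tau(a)=\Rtr\pi(a)$. So \eqref{leib} is \eqref{opm}, and the proof is complete. \qed

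\section{Proof of Theorem \ref{th2}}

We shall use the following observation twice. Suppose that $w_{jk}=w(\xi_j,\xi_k,\xi_{jk})$ are i.i.d. For bounded $\phi$ with $\E\phi(w_{12})=0$, let $A$ be the operator with the symmetric kernel $\int\phi(w(s,t,u))\,du$. Then
\[
\tr A^4=\E\,\phi(w_{12})\phi(w_{23})\phi(w_{34})\phi(w_{41})=0,
\]
so $A=0$. Thus
\begin{equation}\label{indep}
w_{12}\text{ is independent of }(\xi_1,\xi_2).
\end{equation}

\subsection{Finite subsystems}

\begin{lemma}\label{lfin}
For each $m$, the system on $[m]$ almost surely consists of the minors of an operator matrix.
\end{lemma}

\begin{proof}
Under the second alternative in (d), this is Theorem \ref{th1}. Assume the first. We shall construct a determinant from almost every realization. Set all diagonal entries to zero, keeping the other cumulants. The eigenvalues on $S$ then have sum of squares $2\sum_{jk\subset S}w_{jk}$, so
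\begin{equation}\label{had}
|D_S|\le\Big(2\sum_{jk\subset S}w_{jk}\Big)^{|S|/2}.
\end{equation}

By (a) and Lemma \ref{a5}, $D_S$ is a measurable function of independent uniform variables $(\xi_I)_{\emptyset\ne I\subset S}$. This function depends only on $|S|$ and is almost everywhere invariant under relabelling. Almost every point $\zeta=(\zeta_I)_{\emptyset\ne I\subset[m]}$ is a point of approximate continuity of $(D_S)_{S\subset[m]}$. Fix such a point, and put $B=1+\max_{a\ne b}w_{ab}(\zeta)$.

Let $\Gamma$ be a finite graph on $V$ with a proper colouring $h:V\to[m]$, and let $0<\varepsilon<1$. Sample $(\xi_I)_{\emptyset\ne I\subset V}$ independently. If $h$ is injective on $I$, take $\xi_I$ uniform within distance $\varepsilon$ of $\zeta_{h(I)}$ in $[0,1]$. Otherwise take it uniform on $[0,1]$. Then consider each pair $jk$ that is not an edge or has $w_{jk}>B$. For such a pair, resample $\xi_{jk}$ uniformly from $\{u:w(\xi_j,\xi_k,u)<\varepsilon\}$. By (d) and \eqref{indep}, this set almost surely has positive measure.

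The resulting law is absolutely continuous, so the system is still almost surely Hermitian. All its squared moduli are at most $B$. Let $d_\varepsilon(\Gamma)$ be the expectation of $D_V$. By \eqref{had}, it is bounded uniformly in $\varepsilon$. The subsystem on $S$ has the law attached to the induced coloured graph $\Gamma[S]$, and disjoint subsystems are independent.

We claim that
\[
Q_\Gamma(y)=\sum_{S\subset V}(-1)^{|S|}d_\varepsilon(\Gamma[S])\,y^S
\]
is stable. Replace each vertex $j$ by $L$ nonadjacent copies with the same colour and neighbours, and give them the variable $y_j/L$. The multi-affine part of the random polynomial $R_D$ for this graph is stable. Its coefficient of $y^S$ is an average over $L^{|S|}$ copies of $\Gamma[S]$. This average has mean $(-1)^{|S|}d_\varepsilon(\Gamma[S])$ and variance $O(1/L)$. The claim follows by Hurwitz's theorem.

Let $\varepsilon\to0$ along a subsequence such that $d_\varepsilon(\Gamma)\to d(\Gamma)$ for all coloured graphs. The polynomials $Q_\Gamma$, now formed with $d$, remain stable. The function $d$ vanishes on a single vertex and on two nonadjacent vertices. By Lemma \ref{a2}(2), it vanishes on every graph with an isolated vertex. On the complete graph on $S\subset[m]$, coloured by the identity, it equals $D_S(\zeta)$. This follows from approximate continuity and \eqref{had}, since the probability of resampling tends to $0$.

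Now let $\Omega=\{0\}\cup\{(a,b)\in[m]^2:a\ne b\}$, with $\overline{(a,b)}=(b,a)$. Given $X$ over $\Omega$ with zero diagonal, let $\Gamma_X$ be the graph on $V\times[m]$ in which $(j,a)$ and $(k,b)$ are adjacent when $x_{jk}=(a,b)$. Colour it by the second coordinate, and put
\[
\det X=\sum_{g:V\to[m]}d\big(\Gamma_X[\{(j,g(j)):j\in V\}]\big).
\]
Extend $\det$ to arbitrary diagonals by (ii). The polynomial $R$ of $X$ is the multi-affine part of $Q_{\Gamma_X}$ at $y_{(j,a)}=y_j$, so it is stable. Hence $\det$ is a determinant on $\Omega$.

For the matrix with $x_{ab}=(a,b)$, every $g$ other than the identity produces an isolated vertex. So $\det X_S=D_S(\zeta)$ for all $S\subset[m]$, and Theorem \ref{th1} applies.
\end{proof}

\subsection{Passage to the infinite array}
For each $m\ge3$, choose an operator matrix as in Lemma \ref{lfin}, and put $\rho_j=\sum_{k\ne j}\pi_{jk}\pi_{jk}^*$. Replace $\pi_{jk}$ by $U_j\pi_{jk}U_k^*$, where $U_j$ is an isometry from the closed range of $\rho_j$ into $\ell^2(\HH)$. This does not change the minors. So we may assume that $K=\ell^2(\HH)$ and that every $\rho_j$ is diagonal with decreasing entries. The choice can be made measurable by the Jankov--von Neumann selection theorem. After an independent uniform relabelling of $[m]$, the operator matrix is exchangeable, and its minors have the same law as before.

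Let $J_r$ be the projection on the first $r$ coordinates. Then
\[
\sum_{i,k\ne j}\|\pi_{ij}(1-J_r)\pi_{jk}\|_2^2=\tr\big((1-J_r)\rho_j\big)^2\le\frac{(\tr\rho_j)^2}r\le\frac1r\Big(\sum_{k\ne j}w_{jk}\Big)^2 .
\]
Hence $\E\|\pi_{12}(1-J_r)\pi_{23}\|_2^2\le5M/r$ for all $m$. Inserting $J_r$ between consecutive factors $\pi_{ij},\pi_{jk}$ of a trace in \eqref{opm} changes it by at most $\|\pi_{ij}(1-J_r)\pi_{jk}\|_2$ times the product of $\sqrt w$ over the other edges of the cycle. Therefore, if every $\pi_{jk}$ in \eqref{opm} is replaced by $J_r\pi_{jk}J_r$, the error tends to $0$ in probability as $r\to\infty$, uniformly in $m$.

The matrix entries of $\pi_{jk}$ are bounded by $\sqrt{w_{jk}}$. Along a subsequence $m\to\infty$, all these entries and all cumulants thus converge jointly in law. The limit is an infinite exchangeable operator matrix, by Fatou's lemma. It satisfies \eqref{opm} by the uniform approximation above.

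By Lemma \ref{a5}, the limit is a function of variables $\xi_\emptyset,\xi_j,\xi_{jk}$. The law of $(D_S)$ is extreme by (a), so it is unchanged when we fix almost any value of $\xi_\emptyset$. This gives the required representation. The first equation in \eqref{cent} follows from \eqref{indep}.

\subsection{Centering}\label{scen}
The minors are integrable, and by (a) the law of large numbers gives
\[
n^{-k}\sum_{S\subset[n],\,|S|=k}D_S\to\frac{\E D_{[k]}}{k!}\quad\text{in probability}.
\]
The left side is the $k$th elementary symmetric function of the $\lambda_j/n$. By \eqref{cum} and (a), we have the identity of formal power series
\[
\sum_{k\ge0}\frac{(-t)^k}{k!}\E D_{[k]}=\exp\Big(-\sum_{k\ge1}\frac{t^k}{k!}\E\kappa_{[k]}\Big).
\]
Newton's identities now give
\[
n^{-4}\sum_j\lambda_j^4\to\tfrac16\E\kappa_{[4]}=\Rtr A^4 .
\]
Here $A$ is the self-adjoint Hilbert--Schmidt operator on $L^2([0,1];K)$ with kernel $\int\pi(s,t,u)\,du$. So (c) is equivalent to $A=0$, which is the second equation in \eqref{cent}. \qed

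\section{Proof of Theorem \ref{th3}}

We work with the representation of Theorem \ref{th2}.

\subsection{Expansion in Hermite polynomials}
In this section a \emph{cycle} $C$ is a vertex $j$, an edge $jk$, or an unoriented cycle $j_1\dots j_l$ with $l\ge3$. Its length $|C|$ is its number of vertices. In the three cases put
\[
Y_C=x_{jj},\qquad Y_C=w_{jk}-1,\qquad Y_C=2\Rtr(\pi_{j_1j_2}\cdots\pi_{j_lj_1}).
\]
By \eqref{cent}, $Y_C$ integrates to zero in the variable $\xi_e$ of each edge $e$ of $C$.

The products $\prod_{C\in\mathcal F}Y_C$ over different families $\mathcal F$ of vertex-disjoint cycles are orthogonal. Indeed, if two families have different edge sets, we integrate over an edge that belongs to only one. If they have the same edges, they differ by an independent centered factor $x_{jj}$. In particular, for $l\ge3$,
\begin{equation}\label{gam}
\gamma_l=2\E\big(\Rtr\pi_{12}\pi_{23}\cdots\pi_{l1}\big)^2\le2\E(w_{12}\cdots w_{l1})=2 .
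\end{equation}

Let $He_j$ be the monic Hermite polynomials for the weight $e^{-x^2/2}$, and let $H_j=He_j/\sqrt{j!}$. Recall that $He_j$ is the matching polynomial of the complete graph on $j$ vertices. Writing $w_{jk}=1+Y_{jk}$ in \eqref{cum}, we find for $\chi_n(x)=\prod_j(x-\lambda_j)$ that
\begin{equation}\label{herm}
\frac{\chi_n}{\sqrt{n!}}=\sum_{k=0}^na_{n,k}H_{n-k},\qquad
a_{n,k}=\sqrt{\frac{(n-k)!}{n!}}\ \sum_{\mathcal F}\prod_{C\in\mathcal F}(-Y_C).
\end{equation}
Here $\mathcal F$ runs over the families of disjoint cycles in $[n]$ of total length $k$. On a fixed set of $k$ vertices, the squared norms of the products add up to the sum, over all permutations of that set, of $\prod\gamma_{|C|}$ over their cycles. So by orthogonality,
\begin{equation}\label{hk}
\E a_{n,k}^2=h_k,\qquad\text{where}\quad\sum_{k\ge0}h_kt^k=\exp\Big(\sum_{l\ge1}\frac{\gamma_lt^l}l\Big).
\end{equation}
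By \eqref{gam}, this series converges for $|t|<1$.

\subsection{Convergence of the coefficients}
Let $g_l$ be independent centered Gaussian variables with variances $\gamma_l/l$, and put
\[
\Xi(t)=\exp\Big(-\sum_{l\ge1}g_lt^l-\sum_{l\ge1}\frac{\gamma_lt^{2l}}{2l}\Big)=\sum_{k\ge0}a_kt^k .
\]

\begin{lemma}\label{lcoef}
The finite-dimensional distributions of $(a_{n,k})_k$ converge to those of $(a_k)_k$.
\end{lemma}

\begin{proof}
Let $u_n(l_1,\dots,l_m)$ be $n^{-\sum l_i/2}$ times the sum of $\prod_iY_{C_i}$ over disjoint cycles with $|C_i|=l_i$. Up to a factor tending to $1$,
\[
a_{n,k}=\sum_m\frac{(-1)^m}{m!}\sum_{l_1+\dots+l_m=k}u_n(l_1,\dots,l_m).
\]
Since $\Xi$ is the Wick exponential of $-\sum g_lt^l$, it suffices to show that the $u_n(l_1,\dots,l_m)$ converge jointly to the Wick products ${:}g_{l_1}\cdots g_{l_m}{:}$.

We may assume that the $Y_C$ are bounded. To see this, truncate $Y_C$ and then center it in each edge variable, or in the vertex variable if $|C|=1$. This changes $Y_C$ by an arbitrarily small amount in $L^2$. By orthogonality, the same is true of $u_n$, uniformly in $n$.

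Expand a joint moment of the $u_n$. In a nonzero term, each edge and each vertex that occurs lies in at least two of the cycles. So the number of vertices is at most half the total length, and only the terms with equality contribute to the limit. In such a term each vertex lies in exactly two cycles. These two have the same edges at that vertex, and hence they coincide.

The limit is therefore a sum over pairings of cycles of equal length, with no pair inside one factor $u_n$. A pair of length $l$ contributes $\gamma_l/l$. These are the moments of the Wick products. In particular, the $u_n(l)$ converge jointly in law to the $g_l$. The same moments show that $u_n(l_1,\dots,l_m)$ minus the corresponding Wick polynomial in the $u_n(l)$ tends to $0$ in $L^2$.
\end{proof}

\subsection{Convergence of the process $G_n$}
Let $s_j(z)=H_{j-1}(\sqrt jz)/H_j(\sqrt jz)$. This is the average of $(z-x)^{-1}$ over the zeros $x$ of $He_j(\sqrt j\,\cdot)$. These zeros lie in $[-2,2]$, and their distribution tends to $F$. Hence
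\[
s_j(z)\to s(z)=\tfrac12\big(z-\sqrt{z^2-4}\big)
\]
uniformly on $\Lambda=\{z:{\rm dist}(z,[-2,2])\ge\delta\}$ for each $\delta>0$. Moreover $\sup_\Lambda|s|<1$. By \eqref{herm},
\[
Z_n(z):=\frac{\chi_n(\sqrt nz)}{He_n(\sqrt nz)}=\sum_{k=0}^na_{n,k}\prod_{j=n-k+1}^ns_j\big(z\sqrt{n/j}\big).
\]
The set $\Lambda$ is preserved by multiplication by numbers at least $1$. So on $\Lambda$ the product is bounded by $Cr^k$ for some $r<1$, and for fixed $k$ it converges uniformly to $s^k$. By \eqref{hk} and Lemma \ref{lcoef}, $Z_n$ converges in law to $\Xi\circ s$ in the uniform norm on $\Lambda$. The limit is almost surely bounded away from zero. Thus, with probability tending to one, no $\lambda_j/\sqrt n$ lies in $\Lambda$.

Hermite's differential equation gives $s_n^2-zs_n+1=-s_n'/n$, while $s^2-zs+1=0$. Therefore $n(s_n-s)\to ss'/(1-s^2)$. Integrating over a contour close to $[-2,2]$, we obtain, jointly for finitely many $f$,
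\[
G_n(f)\Rightarrow\frac1{2\pi i}\oint f(z)\,d\log\frac{\Xi(s(z))}{\sqrt{1-s(z)^2}} .
\]
The logarithm equals $-\sum_lg_ls^l-\sum_l(\gamma_l-1)s^{2l}/(2l)$. The substitution $z=s+1/s$ shows that $\frac1{2\pi i}\oint f\,d(s^l)=-l\psi_l(f)$. So the limit is
\[
G(f)=\sum_{l\ge1}lg_l\psi_l(f)+\sum_{l\ge1}(\gamma_l-1)\psi_{2l}(f),
\]
which has the stated mean and covariance.

\subsection{The two alternatives}
Put $\rho(s)=\iint\pi(s,t,u)\pi(s,t,u)^*\,dt\,du$ for $s\in[0,1]$. By \eqref{cent}, $\tr\rho(s)\le1$. Hence
\[
\theta:=\E\|\pi_{12}\pi_{23}\|_2^2=\int_0^1\tr\big(\rho(s)^2\big)\,ds\le1 .
\]

Suppose that $\theta<1$. In \eqref{gam}, group the factors into the $\lfloor l/3\rfloor$ blocks $\pi_{12}\pi_{23}$, $\pi_{45}\pi_{56}$, \dots\ and the remaining single factors. The trace is at most the product of their Hilbert--Schmidt norms. By \eqref{cent}, the squared norm of a single factor integrates to at most $1$ in its own edge variable. The blocks are independent. So $\gamma_l\le2\theta^{\lfloor l/3\rfloor}$.

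Suppose that $\theta=1$. Then for almost every $s$, $\rho(s)$ is the projection onto a unit vector $e(s)$, which we choose measurably. It follows that $\pi_{jk}=e(\xi_j)x_{jk}e(\xi_k)^*$ with quaternions $x_{jk}=\bar x_{kj}$. Since $|x_{12}|^2\le w_{12}$ and both have mean $1$, they are equal. So the $D_S$ are the Moore minors of $(x_{jk})$.

For $x\in\HH$, let ${\rm Ad}(x)v=xv\bar x$ act on the imaginary quaternions $\R^3$. This map is $|x|^2$ times a rotation, it is multiplicative in $x$, and its trace is $4(\operatorname{Re}x)^2-|x|^2$. Let $T$ be the operator on $L^2([0,1];\R^3)$ with kernel $\E({\rm Ad}(x_{12})\mid\xi_1,\xi_2)$. It is self-adjoint and Hilbert--Schmidt, and $\|T\|\le1$. By \eqref{gam},
\[
\gamma_l=\tfrac12(1+\tr T^l)\qquad(l\ge3).
\]
Hence the averages of $\gamma_l$ tend to $(1+d)/2$, where $d=\dim\ker(T-1)$.

By \eqref{cent},
\[
\|v\|^2-\langle v,Tv\rangle=\tfrac12\E\Big(w_{12}\big|v(\xi_1)-x_{12}v(\xi_2)x_{12}^{-1}\big|^2;\ w_{12}>0\Big).
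\]
Thus $Tv=v$ if and only if $v(\xi_1)=x_{12}v(\xi_2)x_{12}^{-1}$ almost surely on $\{w_{12}>0\}$. This event has positive conditional probability given $(\xi_1,\xi_2)$. So the pointwise inner product of two fixed vectors is constant, and their pointwise cross product is again fixed. Therefore $d\in\{0,1,3\}$, and the limit is $2/\beta$ with $\beta=4,2,1$, respectively.

If $d=1$, write a unit fixed vector as $q(s)\,i\,\overline{q(s)}$ with measurable unit quaternions $q(s)$. The matrix with entries $\overline{q(\xi_j)}x_{jk}q(\xi_k)$ has the same minors. Its entries commute with $i$, so they are complex. If $d=3$, the same step applied to an oriented orthonormal frame of fixed vectors makes the entries real. This proves (I).

\subsection{Equal spacing when $\theta<1$}
In this case the series \eqref{hk} has radius of convergence greater than $1$. So $\E|a_{n,k}|\le Cr^k$ for some $r<1$. Also, $\Xi$ is almost surely analytic and without zeros on the closed unit disc.

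Let $\phi_j(x)=H_j(x)e^{-x^2/4}$. Write $b=2\cos\varphi$ with $0<\varphi<\pi$, and $x=b\sqrt n+u/\sqrt n$ with $u$ in a compact interval. The Plancherel--Rotach formula \cite[Theorem 8.22.9]{Sz} provides $c_b>0$ and phases $\vartheta_n$ such that, for each fixed $k$,
\[
c_bn^{1/4}\phi_{n-k}(x)=\cos(\vartheta_n-k\varphi-u\sin\varphi)+o(1).
\]
It also shows that the left side is bounded uniformly for $|k|\le\delta n$, if $\delta$ is small. For larger $k$ we use Cram\'er's bound $\sup_{j,x}|\phi_j(x)|<\infty$. Since $2\phi_j'=\sqrt j\,\phi_{j-1}-\sqrt{j+1}\,\phi_{j+1}$, the corresponding statements hold for the derivative in $u$.

Now \eqref{herm} gives
\[
\frac{c_bn^{1/4}e^{-x^2/4}\chi_n(x)}{\sqrt{n!}}=\operatorname{Re}\Big(e^{i(\vartheta_n-u\sin\varphi)}\sum_ka_{n,k}e^{-ik\varphi}\Big)+o(1),
\]
where the error tends to $0$ in probability in the $C^1$ norm. The sum converges in law to $\Xi(e^{-i\varphi})\ne0$. So the zeros in $u$ are simple and, up to $o(1)$ in probability, form an arithmetic progression with difference $\pi/\sin\varphi=1/F'(b)$. This proves (II). The two alternatives exclude each other, since the averages of $\gamma_l$ tend to $0$ in case (II). \qed

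\section{Proof of Theorem \ref{th4}}

Suppose that such systems exist for arbitrarily large $n$. A uniform random relabelling preserves the hypotheses, and the law of each $D_S$ does not depend on $n$. A subsequential limit is thus an infinite exchangeable family with the same properties.

Decompose its law into extreme components by Lemma \ref{a5}. Almost every component satisfies (a). It has the same law of $(w_{jk})$, because an i.i.d.\ law is extreme, and so it satisfies (d). For the G$\beta$E, $\sum_j\lambda_j$ is $N(0,2n/\beta)$ and $\E(\sum_j\lambda_j^4)^2=O(n^6)$. By the Borel--Cantelli lemma, $n^{-1}\sum_j\lambda_j$ and $n^{-4}\sum_j\lambda_j^4$ tend to $0$ almost surely. So almost every component also satisfies (b) and (c). It is therefore a Wigner ensemble, with parameters $\gamma_l$ that may depend on the component.

Let $f_l$ be the polynomial with $f_l(2\cos\varphi)=2\cos l\varphi$. By Theorem \ref{th3}, $G_n(f_l)$ converges to a mixture of the laws $N(\mu_l,l\gamma_l)$. Here $\mu_l=0$ for odd $l$, and $\mu_l=\gamma_{l/2}-1$ for even $l$. By Johansson's CLT for the G$\beta$E \cite{Jo}, the limit is normal with variance $2l/\beta$.

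A mixture of normal laws with a common mean is normal only if the variance is constant, by uniqueness of Laplace transforms. Induction on $l$ now shows that $\gamma_l=2/\beta$ almost surely for every $l$. Theorem \ref{th3} then gives $\beta\in\{1,2,4\}$, a contradiction. \qed

\section{Appendix}

\begin{lemma}\label{a1}
A system $D$ is Hermitian if and only if $R_D$ is stable.
\end{lemma}

\begin{proof}
Since $R_D(y)=y^VP_D((1/y_j)_j)$ and the coefficients are real, $R_D$ is stable exactly when $P_D$ is. Stability clearly implies the Hermitian property. Conversely, if $D$ is Hermitian, the homogenization of $P_D$ is hyperbolic in the direction $(0,\one)$. Its restriction to the hyperplane at infinity is $z^V$, so its hyperbolicity cone contains $(0,v)$ for all $v>0$. By G\aa rding's theorem \cite{Ga}, it is hyperbolic in each of these directions. Hence $P_D(u+iv)\ne0$ for real $u$ and $v>0$.
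\end{proof}

The next two lemmas are known in substance \cite{BB09,COSW}, and we include short proofs. For a stable polynomial $f$, put $p_j=-\partial_jf/f$. Factoring $f$ in the variable $y_j$ shows that $\operatorname{Im}p_j\ge0$ when all variables lie in $\C^+$.

\begin{lemma}\label{a2}
Let $f$ be stable with $f(0)=1$.
\begin{itemize}
\item[(1)] We have $-\partial_j\partial_k\log|f|\ge0$ at every real point where $f\ne0$.
\item[(2)] Split the variables into sets $A$ and $B$. If $\partial_j\partial_k\log f(0)=0$ for all $j\in A$ and $k\in B$, then $f(y)=f(y_A,0)f(0,y_B)$.
\item[(3)] The multi-affine part of $f$ is stable.
\end{itemize}
\end{lemma}

\begin{proof}
(1) For such a point $y$, the real rational function $t\mapsto p_j(y+te_k)$ maps $\C^+$ into its closure. So its derivative at $0$ is nonnegative, and it vanishes only if the function is constant.

(2) Let $q(s,t)=f(sa,tb)$ for positive vectors $a,b$. Then $\partial_s\partial_t\log q$ vanishes at the origin. By the equality case in (1), it vanishes at $(0,t)$ for small real $t$, and then at $(s,t)$ for small real $s,t$. So the factorization holds on an open set, and hence everywhere.

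(3) Fix all variables $y'$ other than $y_1$ in $\C^+$. Then $f(0,y')\ne0$ by Hurwitz's theorem. The part of $f$ that is affine in $y_1$ equals $f(0,y')(1-y_1p_1(0,y'))$, which does not vanish for $y_1\in\C^+$. Repeat this for each variable.
\end{proof}

\begin{lemma}[Sz\'asz inequality]\label{a3}
Let $f(y)=1-\frac12\sum_{j,k}W_{jk}y_jy_k+O(\|y\|_\infty^3)$ be stable, with $(W_{jk})$ symmetric, and put $W=\sum_{j,k}W_{jk}$. Then $\log|f(y)|\le8W\|y\|_\infty^2$ for all complex $y$.
\end{lemma}

\begin{proof}
Write $y=u+iv$ and $r=2\|y\|_\infty>0$. The polynomial
\[
t\mapsto f\big(u+\tfrac i2(r\one+v)+\tfrac t2(r\one-v)\big)
\]
has no zeros in $\C^+$. Comparing $t=-i$ with $t=i$ gives $|f(y)|\le|f(u+ir\one)|$.

The real rational function $t\mapsto p_j(t\one)$ maps $\C^+$ into its closure and vanishes at $0$. So it equals $\int t(1-\alpha t)^{-1}d\nu_j(\alpha)$ for a positive measure $\nu_j$ of mass $\sum_kW_{jk}$. Hence $\sum_j|p_j(ir\one)|\le rW$.

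The function $s\mapsto p_j(ir\one+su)$ has nonnegative imaginary part for $|s|<2$. By the Borel--Carath\'eodory inequality, its modulus is at most $3|p_j(ir\one)|$ for $|s|\le1$. Finally, $f(t\one)=\prod_k(1-\alpha_kt)$ with real $\alpha_k$ and $\sum_k\alpha_k^2=W$. So $\log|f(ir\one)|\le r^2W/2$. Altogether, $\log|f(y)|\le r^2W/2+3r^2W/2$.
\end{proof}

\begin{lemma}[Structure of real $H^*$-algebras; see \cite{In,BS}]\label{a4}
Let $\cH$ be a real Hilbert space and an associative Banach algebra, with an isometric involution such that $\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle$. Then $\cH$ is the orthogonal sum of its annihilator $\cH_0$ and of closed ideals $\cH_i$. Each $\cH_i$ is $*$-isomorphic to the algebra of all Hilbert--Schmidt operators on a real, complex or quaternionic Hilbert space $K_i$, with inner product $m_i\Rtr(a^*b)$ for some $m_i>0$.
\end{lemma}

\begin{lemma}[Aldous and Hoover; see {\cite[Chapter 7]{Ka}}]\label{a5}
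Consider an exchangeable array with values in a standard Borel space, indexed by the finite sequences $\bj$ of distinct positive integers. It has the law of
\[
\Big(f_{|\bj|}\big((\xi_{\{j_a:a\in I\}})_{I\subset[|\bj|]}\big)\Big)_{\bj}
\]
for measurable $f_l$ and independent uniform variables $\xi$ indexed by the finite subsets of $\mathbb N$. The following are equivalent: the law is extreme among exchangeable laws; subarrays on disjoint sets are independent; the $f_l$ can be chosen not to depend on $\xi_\emptyset$.
\end{lemma}

\end{document}
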